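# Higher-Order Confidence Intervals from One Sample for Nonsmooth and Degenerate Stochastic Programs with Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct one-sided confidence intervals for the optimal value of a stochastic program from a single sample of size $N$. The feasible set is compact and the expected cost grows quadratically away from its minimizer. The integrand is Lipschitz, with moments of all orders, positive variance at the minimizer, and subgradients that are Lipschitz on average. Suppose that, under linear perturbations of the cost, the optimal value has a directional second-order expansion with cubic remainder. Then five solves of the sampled problem give coverage error $O(N^{-1})$. Anitescu and Petra obtained $O(N^{-1+a})$, $a>0$, using two samples, a differentiable integrand, linearly independent constraints and strict complementarity. None of these four requirements is needed here. For remainders of order $2+\beta$ with $0\le\beta<1$, we show that the best uniform coverage error of root-$N$ consistent bounds has exact order $N^{-(1+\beta)/2}(\log N)^{-1-\beta/2}$. The lower bound also holds for $\beta=1$, so in this sense $N^{-1}$ is optimal up to a factor $(\log N)^{3/2}$.

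**Keywords** Stochastic programming · Multiplier bootstrap · Edgeworth expansion · Strict complementarity

**Mathematics Subject Classification** 90C15 · 90C31 · 62F40 · 62E20

## 1 Introduction

Consider the stochastic program and its sample average approximation (SAA)

$$v^*=\min_{x\in X}f(x),\quad f(x)=\mathbb E F(x,u),\qquad v^N=\min_{x\in X}f^N(x),\quad f^N(x)=\frac1N\sum_{i=1}^NF(x,u_i).\tag{1}$$

Here $X\subset\mathbb R^n$ is compact, $F$ is Borel, and $u_1,\dots,u_N$ are independent copies of $u$. The central limit theorem gives one-sided intervals for $v^*$ whose coverage is typically wrong by a term of order $N^{-1/2}$. When scenarios are expensive, one wants to remove this term.

Anitescu and Petra [1, Theorem 5] reduced the error to $O(N^{-1+a})$ for every $a>0$. They solve the SAA with one sample and bootstrap a Newton correction with a second. They assume bounded $u$, a Lipschitz gradient $\nabla_xF$, a Lipschitz Hessian of $f$, and a unique solution. At that solution they require the linear independence constraint qualification (LICQ), strict complementarity and second-order sufficiency. They leave open whether one sample suffices, and how to treat inequality constraints in a second stage.

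Bootstrap and empirical likelihood intervals for $v^*$ are known to be valid to first order in broad settings [8, 9, 18]. The closest higher-order result that we know is that of He and Lam [12], who obtain two-sided error $O(N^{-3/2})$ by a Bartlett-type correction. Their application to optimal values assumes an interior solution and a four times differentiable integrand. He, Lam and Yan [13] attain the classical accuracy of the studentized bootstrap at a lower computational cost. The difficulty for (1) is that classical Edgeworth theory does not apply when $F$ has kinks, or when a weakly active constraint makes the optimal value only directionally twice differentiable.

We handle both situations by re-solving the SAA with perturbed linear costs. Under the assumptions described in the abstract and stated in §4, the results are as follows.

- Theorem 1 expands the coverage of a one-sample bound, for an arbitrary compact $X$. It gives error $O(N^{-1})$ when the perturbed value has a cubic remainder. No Hessian, multiplier or active set is estimated.
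- Corollary 1 verifies the hypotheses in the setting of [1], given positive variance. It needs only quadratic growth and the Mangasarian–Fromovitz constraint qualification (MFCQ) at the solution. It also covers convex complete recourse when the right-hand side is bounded and has a Lipschitz density.
- Theorem 2 gives a lower bound for every root-$N$ consistent method. It matches Theorem 1 for $0\le\beta<1$. It also shows that, uniformly over problems satisfying the assumptions of [1], the exponent $1$ cannot be increased.

## 2 Confidence Intervals

The *coverage error* of an upper bound $U$ of level $\alpha\in(0,1)$ is $|\mathbb P(v^*\le U)-\alpha|$. The same statistic serves as a lower bound of level $1-\alpha$. We call $U$ *root-$N$ consistent* if $\sqrt N(U-v^*)$ is tight. This excludes, for example, a bound that ignores the data and equals $+\infty$ with probability $\alpha$ and $-\infty$ otherwise.

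**Notation:** We put $\epsilon=N^{-1/2}$ and take $N$ large. The standard normal density is $\phi$, or $\phi_d$ in $\mathbb R^d$, and $z$ is the normal $\alpha$-quantile. The sample mean of a function $h$ is $P_Nh$, and $\mathbb G_Nh=\sqrt N(P_Nh-\mathbb Eh)$. The open ball of radius $R$ about $0$ is $\mathbb B_R$. For a function $\varphi$, let

$$[\varphi]=|\varphi(0)|+\sup_{R\ge1}R^{-1}\operatorname{Lip}(\varphi;\mathbb B_R).$$

Constants $C,C_k$ may change from line to line and do not depend on $N$.

**Asymptotics of confidence intervals.** Orders in probability do not determine orders of coverage [1, §2], so we need a stronger notion. Let $\eta$ denote the auxiliary Gaussian vectors introduced in §3.2. A random variable $V=V_N\ge0$ is *moderate* if $V\le V'+V''$, where

- $V'\ge0$ depends only on $\eta$ and the first half of the sample;
- $V''\ge0$ depends only on $\eta$ and the second half;
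- each moment of $V'$ and $V''$ is bounded in $N$.

Sums and products of moderate variables are moderate. We write $O_*(t)$ for a quantity bounded in absolute value by $tV$ with $V$ moderate. For example, $P_Nh$ and $\mathbb G_Nh$ are $O_*(1)$ if each moment of $h$ is bounded in $N$.

## 3 Bootstrap Confidence Intervals from One Sample

### 3.1 The Endpoint

Let $x^N$ be a measurable SAA solution, and let $\hat G_i\in\partial F(x^N,u_i)$ be measurably chosen Clarke subgradients. Define

$$\hat\sigma^2=\frac1N\sum_i\big(F(x^N,u_i)-v^N\big)^2,\qquad \hat Y_i=\frac{F(x^N,u_i)-v^N}{\hat\sigma},$$

$$\hat\kappa=\frac1N\sum_i\hat Y_i^3,\qquad\hat\mu=\frac1N\sum_i|\hat Y_i|^3,\qquad\hat b=\frac1N\sum_i\hat Y_i\hat G_i.$$

Let $\hat\Sigma$ be the empirical covariance matrix, with divisor $N$, of the residuals $\hat G_i-\hat b\hat Y_i$. The *tilted SAA value* is

$$\hat v(g)=\min_{x\in X}\{f^N(x)+g^T(x-x^N)\}.$$

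Given even signed measures $\nu_\Sigma$ on $\mathbb R^n$ of total mass one, set

$$U=\int\hat v\big(\epsilon(z\hat b+\gamma)\big)\,\nu_{\hat\Sigma}(d\gamma)+\epsilon\hat\sigma\Big\{z+\epsilon\hat\kappa\frac{2z^2+1}{6}+\iota\,\epsilon\hat\mu\zeta_1\Big\}.\tag{2}$$

If $\hat\sigma=0$, set $U=v^N$. Here $\iota\in\{0,1\}$, and $\zeta_1$ is an independent symmetric variable whose characteristic function is smooth and supported in $[-1,1]$. The normalized autocorrelation of a bump function is such a characteristic function. The choice $\iota=1$ moves $U$ by $O_P(N^{-1})$ and makes Cramér's condition unnecessary. Added noise is a known remedy for lattice data [17].

The first two terms in braces are the Cornish–Fisher form of the bootstrap-$t$ quantile [11]. The shift $z\hat b$ corresponds to the least favorable direction of ABC intervals [7] and to variance regularization [8]. When $U$ is close to $v^*$, this shift cancels the part of the gradient noise that is correlated with the cost. The measure $\nu_{\hat\Sigma}$ removes the mean effect of the remaining gradient noise.

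### 3.2 Two Choices of Weights

Fix any $\tau>0$.

**Rule I.** Draw $B\ge1$ independent standard normal vectors $\eta_j\in\mathbb R^n$, independently of the data and of $\zeta_1$. With $A_\Sigma=(\Sigma+2\tau^2I)^{1/2}$, put

$$\nu_\Sigma=\frac1B\sum_{j=1}^B\Big(\delta_{\tau\eta_j}+\delta_{-\tau\eta_j}-\tfrac12\delta_{A_\Sigma\eta_j}-\tfrac12\delta_{-A_\Sigma\eta_j}\Big),\qquad L=1.$$

For $B=1$, formula (2) takes five solves, which differ only in a linear term. This rule combines a Gaussian multiplier bootstrap of the residual gradients with simulation-extrapolation [6]. Perturbed solves were used for bias correction in [10]; see [16] and [19, Theorem 5.8] for analytic treatments of the bias.

**Rule II.** Fix $a\in(0,1/4)$. Let $K$ be a radial kernel whose Fourier transform $\widehat K$ is real and smooth, equals $1$ near $0$, and vanishes outside $\mathbb B_1$. Let $\nu_\Sigma$ have Fourier transform

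$$\widehat K(ht)\,e^{t^T\Sigma t/2},\qquad h^2=\frac{\tau^2+\operatorname{tr}\Sigma}{a\log N},\qquad\text{and put } L=N^a.$$

This is the deconvolution kernel of [4, 20].

Both rules have the following properties, for positive semidefinite $\Sigma$ in a bounded set.

**(W1)** $\int(1+|\gamma|)^4\,|\nu_\Sigma|(d\gamma)=O_*(L)$.

**(W2)** $\mathbb E\nu_\Sigma$ has a density bounded in absolute value by $C_kL(1+|\gamma|)^{-k}$, for every $k$.

**(W3)** $|\int\varphi\,d\nu_{\Sigma'}-\int\varphi\,d\nu_\Sigma|\le O_*(L)\,[\varphi]\,|\Sigma'-\Sigma|$, simultaneously for all $\varphi$ and all positive semidefinite $\Sigma'$ with $|\Sigma'-\Sigma|\le1$.

For Rule I, these hold because $\Sigma\mapsto A_\Sigma$ is Lipschitz and $\mathbb E\nu_\Sigma=2\mathcal N(0,\tau^2I)-\mathcal N(0,\Sigma+2\tau^2I)$. For Rule II, the transform is supported in $|t|\le1/h$, where $e^{t^T\Sigma t/2}\le N^{a/2}$. Each of its derivatives in $(t,\Sigma)$ is therefore at most $CN^{a/2}$ times a power of $\log N$. Fourier inversion bounds the density and its $\Sigma$-gradient by $C_kN^a(1+|\gamma|)^{-k}$, which gives all three properties.

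## 4 Asymptotic Results for Stochastic Programs

Define the oscillation of the subdifferential by

$$\omega(x,\delta,u)=\operatorname{diam}\bigcup_{|x'-x|<\delta}\partial F(x',u).$$

We assume that there are a solution $x^*$, constants $c,\rho>0$, and a function $M(u)\ge1$ with all moments finite, such that the following hold.

**[B1]** $|F(x^*,u)|\le M(u)$, and $F(\cdot,u)$ is Lipschitz on $\mathbb R^n$ with constant $M(u)$.

**[B2]** $\mathbb E[M(u)^k\omega(x,\delta,u)]\le C_k\delta$ for all $k\ge0$, $\delta>0$ and $|x-x^*|\le\rho$.

**[B3]** $f(x)\ge v^*+c|x-x^*|^2$ for all $x\in X$.

**[B4]** $\sigma^2=\operatorname{Var}F(x^*,u)>0$.

The rate of coverage will depend on the concave function

$$w(g)=\min_{x\in X}\{f(x)+g^T(x-x^*)\}-v^*,$$

through the following condition with parameter $\beta\in[0,1]$.

**[B5]** There is a continuous function $w^\circ$, positively homogeneous of degree two, such that $|w(g)-w^\circ(g)|\le C|g|^{2+\beta}$ for all $g$.

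**Discussion** An integrand that is Lipschitz on the union of $X$ and a ball around $x^*$ can be extended to satisfy [B1]. Assumption [B2] is a version of Huber's condition [15], and it allows kinks at random locations.

By [B3], $-|g|^2/(4c)\le w(g)\le0$. Hence [B5] concerns only small $g$, and for $\beta=0$ it holds automatically with $w^\circ=0$. The function $w^\circ$ need not be a quadratic form, which is why strict complementarity can be dropped. Sufficient conditions for [B2] and [B5] are given in §4.4.

By [B2], for each fixed $x$ with $|x-x^*|\le\rho$, the set $\partial F(x,u)$ is almost surely a singleton. Put

$$G=\nabla F(x^*,u),\quad Y=\frac{F(x^*,u)-v^*}\sigma,\quad \kappa=\mathbb EY^3,\quad\mu=\mathbb E|Y|^3,\quad b=\mathbb E[YG],\quad\Sigma=\operatorname{Cov}(G-bY).$$

Assumptions [B1]–[B4] are in force through §4.3. In the proofs we normalize $x^*=0$, $v^*=0$ and $\sigma=1$. This is legitimate because (2) is equivariant under shifts, and under a common scaling of $F$ and $\tau$.

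### 4.1 The Problem in a Neighborhood of the Solution

Let $\Omega(u)=\epsilon^{-1}\sum_{j\ge0}4^{-j}\omega(0,2^j\epsilon,u)$. By [B2] and $\omega\le2M$,

$$\mathbb E[M^k\Omega]\le C_k,\qquad\epsilon\Omega\le3M,\qquad\omega(0,\epsilon R,u)\le4\epsilon R^2\Omega(u)\quad(R\ge1).\tag{3}$$

Call a scenario *regular* if $\Omega(u)\le K_0$, and *irregular* otherwise. The constant $K_0$ is chosen in §4.2. A scenario is irregular with probability at most $C/K_0$. We will condition on the irregular scenarios, which carry the nonsmoothness, and use the regular ones to produce a density.

Define

$$r(x,u)=F(x,u)-Y-G^Tx,\qquad\Xi(y)=\epsilon^{-1}\mathbb G_Nr(\epsilon y,\cdot).$$

Write $\Xi=\Xi_0+\Xi_1$, where $r$ is multiplied by the indicator of the regular scenarios in $\Xi_0$ and of the irregular ones in $\Xi_1$.

**Lemma 1** *There is a moderate $V\ge1$ such that, for all $y\in X/\epsilon$ and $R\ge1$,*

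$$|\Xi(y)|+|\Xi_1(y)|\le V|y|,\qquad\operatorname{Lip}(\Xi_1;\mathbb B_R)\le\epsilon^{1/2}VR^2,\qquad|\Xi_0(y)|\le\epsilon V(1+|y|)^4.$$

Bounds like the second one are standard for nonsmooth estimation; see [5] for a recent version for SAA.

*Proof* We use the following consequence of [21, Theorems 2.14.2 and 2.14.5]. Suppose a class $\mathcal H$ has an envelope $\bar h$ with $\|\bar h\|_2\le D$. Suppose also that, for some $k$ and all $0<\theta\le1$, it is covered by $C\theta^{-k}$ brackets of $L^2$-size $C\theta D$. Then

$$\Big\|\sup_{h\in\mathcal H}|\mathbb G_Nh|\Big\|_p\le C_p\big(D+N^{1/p-1/2}\|\bar h\|_p\big),\qquad p\ge2.\tag{4}$$

All estimates below hold separately for the contribution of each half of the sample. The resulting variables are therefore moderate.

Let $F'_j(x,u)=\limsup_{l\to\infty}l[F(x+e_j/l,u)-F(x,u)]$, and let $\epsilon\le\delta\le\rho$. The class $\{F_j'(x,\cdot)-G_j:|x|<\delta\}$ has envelope $\omega(0,\delta,\cdot)$, whose $p$th moment is at most $C_p\delta$. Cover $\mathbb B_\delta$ by $C\theta^{-2n}$ balls of radius $\theta^2\delta$ with centers $x_l\in\mathbb B_\delta$. The brackets

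$$F'_j(x_l,\cdot)-G_j\pm\omega(x_l,\theta^2\delta,\cdot)$$

have size at most $C\theta\sqrt\delta$. Since $N\delta\ge1$, the right side of (4) is at most $C_p\sqrt\delta$. This remains true after multiplication by a fixed indicator.

By Rademacher's theorem and dominated convergence, these empirical processes equal the partial derivatives of $\Xi$ and $\Xi_1$ almost everywhere. Hence

$$\|\operatorname{Lip}(\Xi;\mathbb B_R)\|_p+\|\operatorname{Lip}(\Xi_1;\mathbb B_R)\|_p\le C_p\sqrt{\epsilon R},\qquad1\le R\le\rho/\epsilon.\tag{5}$$

For $R>\rho/\epsilon$, [B1] bounds the left side by $C_p/\epsilon\le C_p'\epsilon^{1/2}R^{3/2}$. Summing over dyadic $R$ with weights $R^{-2}$ proves the second claim.

For $|y|\le\rho/\epsilon$, the first claim follows from (5) with $R=\rho/\epsilon$. For the other $y\in X/\epsilon$, we have $|\Xi(y)|\le\rho^{-1}|y|\sup_{x\in X}|\mathbb G_Nr(x,\cdot)|$, and likewise for $\Xi_1$. Inequality (4) applies to this supremum because $r(\cdot,u)$ is $2M(u)$-Lipschitz.

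Finally, if $u$ is regular, then $y\mapsto\epsilon^{-2}r(\epsilon y,u)$ vanishes at $0$ and is $4K_0R^2$-Lipschitz on $\mathbb B_R$, by (3). Thus (4) gives $\|\sup_{\mathbb B_R}|\Xi_0|\|_p\le C_p\epsilon R^3$. Sum over dyadic $R$ with weights $R^{-4}$. ∎

Define

$$w_N(\gamma)=\epsilon^{-2}w(\epsilon\gamma)=\min_{y\in X/\epsilon}\{\epsilon^{-2}f(\epsilon y)+\gamma^Ty\}.$$

Let $\tilde w(\gamma)$ and $\bar w(\gamma)$ be the same minimum with $\Xi(y)$ and $\Xi_1(y)$, respectively, added to the objective. By [B3], Lemma 1 and comparison with $y=0$, every minimizer in these three problems satisfies

$$|y|\le(|\gamma|+V)/c.\tag{6}$$

For $w_N$, this holds with $V$ replaced by $0$. Consequently,

$$[\tilde w]+[\bar w]=O_*(1),\qquad|\tilde w(\gamma)-\bar w(\gamma)|\le O_*(\epsilon)(1+|\gamma|)^4\quad\text{for all }\gamma.\tag{7}$$

Every minimizer for $w_N(\gamma)$ is a supergradient of $w_N$ at $\gamma$. For almost every $\gamma$ it is therefore unique and equals $\nabla w_N(\gamma)$.

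**Lemma 2** *For some $k$ depending only on $n$,*

$$\int\big|\bar w(\gamma)-w_N(\gamma)-\Xi_1(\nabla w_N(\gamma))\big|\,(1+|\gamma|)^{-k}\,d\gamma=O_*(\epsilon).$$

*Proof* Let $R\ge1$ and $|\gamma|<R$. Put $y=\nabla w_N(\gamma)$, and let $\bar y$ attain $\bar w(\gamma)$. By (6) and Lemma 1,

$$|\Xi_1(\bar y)-\Xi_1(y)|\le\lambda|\bar y-y|,\qquad\lambda=\epsilon^{1/2}V\big(1+(R+V)/c\big)^2.$$

Choose $e\in\{-1,1\}^n$ with $e^T(\bar y-y)\le-|\bar y-y|$. Then

$$\bar w(\gamma)\ge\Xi_1(y)+w_N(\gamma+\lambda e)-\lambda e^Ty.$$

Using $y$ as a feasible point gives $\bar w(\gamma)\le w_N(\gamma)+\Xi_1(y)$ and $w_N(\gamma-\lambda e)\le w_N(\gamma)-\lambda e^Ty$. Therefore

$$0\le w_N(\gamma)+\Xi_1(y)-\bar w(\gamma)\le\sum_{e\in\{-1,1\}^n}\big[2w_N(\gamma)-w_N(\gamma+\lambda e)-w_N(\gamma-\lambda e)\big].$$

By concavity, each summand is nonnegative on all of $\mathbb R^n$.

Integrate the right side against a smooth nonnegative cutoff that equals $1$ on $\mathbb B_R$, vanishes outside $\mathbb B_{2R}$, and has second derivatives bounded by $C$. Move the second differences onto the cutoff. Since $|w_N(\gamma)|\le|\gamma|^2/(4c)$, the integral is at most

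$$C\lambda^2(R+\lambda)^{n+2}\le O_*(\epsilon)R^{2n+8}.$$

A dyadic sum proves the lemma with $k=2n+9$. ∎

### 4.2 From Stochastic Expansions to Coverage

If $\iota=0$, assume from now on Cramér's condition

$$\limsup_{|t|\to\infty}|\mathbb Ee^{itY}|<1.\tag{8}$$

Let $W=(W_1,W_2)\in\mathbb R\times\mathbb R^{d-1}$, with $W_1=Y$, be an $L^2$-orthonormal basis of the span of $Y$, $Y^2-1$ and the coordinates of $G-\mathbb EG$. If $d=1$, the second block and integrals over it are omitted. We have $|W|\le CM^2$, and for a matrix $J$ and a vector $\ell$,

$$G-\mathbb EG=bW_1+JW_2,\qquad JJ^T=\Sigma,\qquad\tfrac12(Y^2-1)=\tfrac\kappa2W_1+\ell^TW_2.\tag{9}$$

Set $S=\mathbb G_NW$. Gradients of piecewise linear costs can be lattice variables, so we smooth $S$ for the purposes of the proof. Extend $\zeta_1$ to a vector $\zeta$ of $d$ independent copies, independent of the data and of $\eta$. Put

$$S'=S+D\zeta,\qquad D=\operatorname{diag}(d_1,K_1\epsilon,\dots,K_1\epsilon),$$

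where $d_1=\mu\epsilon$ if $\iota=1$, and $d_1=\epsilon^2$ if $\iota=0$. We split $S$, $S'$ and other vectors in $\mathbb R^d$ into two blocks in the same way as $W$. The characteristic function of $D\zeta$ vanishes at $t/\epsilon$ unless $t$ lies in

$$\mathcal T=\{|t_1|\le t_{\max},\ |t_2|_\infty\le1/K_1\}.$$

Here $t_{\max}=1/\mu$ if $\iota=1$, and $t_{\max}=\infty$ otherwise.

We now choose $K_0$ and $K_1$. Let $\chi$ be the characteristic function of $W$, and $\chi_0$ that of $W$ given that $u$ is regular. For all large $K_0$, regular scenarios have probability at least $1/2$ and the conditional covariance of $W$ is at least $I/2$. Taylor's formula then gives a $\theta>0$, independent of $K_0$ and $N$, such that

$$|\chi(t)|,\ |\chi_0(t)|\le e^{-|t|^2/8}\qquad(|t|\le2\theta).\tag{10}$$

There is a $\delta_0>0$ with $|\mathbb Ee^{it_1Y}|\le1-3\delta_0$ for $\theta\le|t_1|\le t_{\max}$. For $\iota=0$ this follows from (8). For $\iota=1$ it follows from

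$$|\mathbb Ee^{it_1Y}|\le1-t_1^2/2+\mu|t_1|^3/6\le1-t_1^2/3.$$

Take $K_1$ so large that $|t_2|\le\min(\theta,\delta_0)$ on $\mathcal T$. Take $K_0$ so large that $|\chi-\chi_0|\le\delta_0$ everywhere. Since $|\chi(t)-\chi(t_1,0)|\le|t_2|$,

$$|\chi(t)|,\ |\chi_0(t)|\le1-\delta_0\qquad(t\in\mathcal T,\ |t|>2\theta).\tag{11}$$

Let $\mathbb P_j$ be the probability obtained by reweighting the law of $\zeta$ in proportion to $(1+|\zeta|^2)^j$, for an integer $j\ge0$.

**Lemma 3** *(a) Let $Z$ be $\epsilon$ times a sum of $m\in[N/8,N]$ independent centered copies of $W$, or of $W$ given that $u$ is regular, and let $Z$ be independent of $\zeta$. Under $\mathbb P_j$, the density $p$ of $Z+D\zeta$ satisfies*

$$|p(s)|+|\nabla p(s)|\le C_{j,k}(1+|s|)^{-k}\quad\text{for every }k.$$

*(b) For every $k$, the density of $S'$ is $\phi_d(s)+O(\epsilon(1+|s|)^{-k})$. Moreover,*

$$\mathbb P(S_1'\ge-z)=\alpha+\epsilon\kappa(z^2-1)\phi(z)/6+O(\epsilon^2).\tag{12}$$

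*Proof* (a) Reweighting applies a multiple of $(1-\Delta)^j$ to the characteristic function of $\zeta$. This preserves its smoothness and does not enlarge its support.

Let $\psi$ be the characteristic function of one centered summand. First derivatives of $t\mapsto\psi(\epsilon t)$ are $O(\epsilon^2|t|)$, and higher derivatives are $O(\epsilon^2)$. A derivative of order $l$ of $\psi(\epsilon t)^m$ is thus at most $C_l(1+|t|)^l|\psi(\epsilon t)|^{m-l}$.

By (10), this bound has Gaussian decay for $|\epsilon t|\le2\theta$. By (11), it is exponentially small in $N$ on the rest of the support of the noise factor, and that support has radius at most $CN$. Thus every derivative of the characteristic function of $Z+D\zeta$ has bounded integral against $1+|t|$. Fourier inversion proves (a).

(b) By [2, Theorem 9.10], for $|t|\le c'\sqrt N$ each fixed derivative of

$$\chi(\epsilon t)^N-e^{-|t|^2/2}\big(1+\epsilon\,\mathbb E(it^TW)^3/6\big)$$

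is at most $C\epsilon^2(1+|t|)^Ce^{-|t|^2/4}$. The constants depend only on $d$, the order of the derivative and moments of $W$. By symmetry of $\zeta$, the function $\mathbb Ee^{it^TD\zeta}-1$ and its derivatives are $O(\epsilon^2(1+|t|^2))$. Larger $|t|$ contribute exponentially little, as in (a).

Inversion gives the one-term Edgeworth density with error $O(\epsilon^2(1+|s|)^{-k})$. Both assertions follow. ∎

Let $\mathcal F$ be the $\sigma$-field generated by $\eta$, the indices of the irregular scenarios, and their values. Given $\mathcal F$, the regular scenarios are independent and have the conditional law used above. Let $\mathcal E\in\mathcal F$ be the event that each half of the sample contains at least $N/8$ regular scenarios. Its complement has exponentially small probability.

Let $p_D$ be the density of $D\zeta$. The conditional density of $S'$ is $p_{\mathcal F}(s)=\mathbb E[p_D(s-S)\mid\mathcal F]$. It satisfies

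$$|p_{\mathcal F}(s)|+|\nabla p_{\mathcal F}(s)|\le V_k(1+|s|)^{-k},\qquad V_k=C_k(1+N^{C}1_{\mathcal E^c})\,\mathbb E[(1+|S|)^k\mid\mathcal F].\tag{13}$$

On $\mathcal E$, this is Lemma 3(a) translated by $\mathbb E[S\mid\mathcal F]$. On $\mathcal E^c$, it holds because $\zeta$ has a Schwartz density and $|D^{-1}|\le CN$. Each moment of $V_k$ is bounded in $N$.

**Lemma 4** *Let $H$ be an $\mathcal F$-measurable random function on $\mathbb R^d$ with $[H]=O_*(L)$. Suppose that, for some $k$ and outside an event of probability $O(\epsilon^2)$,*

$$|T-S_1'-z-\epsilon H(S')|\le O_*(\epsilon^2L)(1+|\zeta|)^k.$$

*Then*

$$\mathbb P(T\ge0)=\mathbb P(S_1'\ge-z)+\epsilon\int\mathbb E\big[H(-z,s_2)\,p_{\mathcal F}(-z,s_2)\big]\,ds_2+O(\epsilon^2L^2).\tag{14}$$

*Proof* Put $T_0=S_1'+z+\epsilon H(-z,S_2')$. Let $V_\zeta$ denote a variable of the form $V(1+|\zeta|)^k$, where the moderate variable $V$ and the exponent $k$ may be enlarged. We have

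$$|H(S')-H(-z,S_2')|\le LV_\zeta|S_1'+z|,\qquad|S_1'+z|\le|T_0|+\epsilon LV_\zeta.$$

Hence, off the exceptional event, $|T-T_0|\le\epsilon LV_\zeta|T_0|+\epsilon^2L^2V_\zeta$.

If exactly one of $T$ and $T_0$ is nonnegative, then $|T_0|\le|T-T_0|$. In that case either $\epsilon LV_\zeta>1/2$ or $|T_0|\le2\epsilon^2L^2V_\zeta$. The first event has probability $O(\epsilon^2L^2)$ by Markov's inequality.

For the second event, write $V\le2\max(V',V'')$ as in §2. The two halves are treated alike, so consider $V'$. Condition on $\mathcal F$ and on the first half of the sample, which fixes $H$ and $V'$. On $\mathcal E$, apply Lemma 3(a) to the regular scenarios of the second half. Integrating first in $s_1$ shows that the conditional $\mathbb P_j$-probability of $|T_0|\le x$ is at most $C_jx$.

Now split according to $i\le1+|\zeta|<i+1$. On this set $d\mathbb P/d\mathbb P_j\le C_ji^{-2j}$. For large $j$ we obtain

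$$\mathbb P\big(\mathcal E,\ |T_0|\le4\epsilon^2L^2V'(1+|\zeta|)^k\big)\le C_j\epsilon^2L^2\,\mathbb EV'\sum_{i\ge1}i^{k-2j}=O(\epsilon^2L^2).$$

We may therefore replace $T$ by $T_0$.

Finally,

$$\mathbb P(T_0\ge0\mid\mathcal F)=\int\!\!\int_{-z-\epsilon H(-z,s_2)}^\infty p_{\mathcal F}(s)\,ds_1\,ds_2.$$

Expand to first order in the lower limit. The remainder is at most

$$\epsilon^2\int H(-z,s_2)^2\sup_{s_1}|\partial_1p_{\mathcal F}(s)|\,ds_2,$$

whose expectation is $O(\epsilon^2L^2)$ by (13). ∎

### 4.3 The Coverage Expansion

**Theorem 1** *Assume [B1]–[B4]. Let $U$ be given by (2) with Rule I or Rule II, and assume (8) if $\iota=0$. Let $\pi=(\mathbb E\nu_\Sigma)*\mathcal N(0,\Sigma)$. Then $U=v^N+z\hat\sigma/\sqrt N+O_P(L/N)$, and*

$$\mathbb P(v^*\le U)=\alpha+\frac{\phi(z)\sqrt N}{\sigma}\int w\Big(\frac\gamma{\sqrt N}\Big)\,\pi(d\gamma)+O\Big(\frac{L^2}N\Big).\tag{15}$$

*Suppose also that [B5] holds.*

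*(i) For Rule I, with any $B\ge1$, the coverage error is $O(N^{-(1+\beta)/2})$. In particular, for $\beta=1$,*

$$\mathbb P(v^*\le U)=\alpha+O(N^{-1}).$$

*(ii) For Rule II, with $0\le\beta<1$ and $a<(1-\beta)/4$, the coverage error is*

$$O\big(N^{-(1+\beta)/2}(\log N)^{-1-\beta/2}\big).$$

*The bounds are uniform for $\alpha$ in compact subsets of $(0,1)$. For $\iota=1$, they depend on the problem only through $n$, a bound on $\operatorname{diam}X$, the constants and moment bounds in the assumptions, and positive lower bounds for $\sigma$ and for the nonzero eigenvalues of $\operatorname{Cov}(Y,Y^2,G)$.*

*Proof* We expand $U$, apply Lemma 4, and evaluate the resulting integral.

**The estimated coefficients.** Put $\Gamma=\mathbb G_NG=bS_1+JS_2$ and $y^N=x^N/\epsilon$. The definitions give the identity

$$f^N(\epsilon y)=\epsilon S_1+\epsilon^2\{\epsilon^{-2}f(\epsilon y)+\Gamma^Ty+\Xi(y)\}.$$

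Thus $y^N=O_*(1)$ by (6), and

$$\epsilon^{-1}\hat v(\epsilon\gamma)=S_1+\epsilon\{\tilde w(\Gamma+\gamma)-\gamma^Ty^N\}.\tag{16}$$

In particular, $v^N=\epsilon S_1+O_*(\epsilon^2)$.

By (3), $P_N(M^k\Omega)=\mathbb E[M^k\Omega]+\mathbb G_N(\epsilon M^k\Omega)=O_*(1)$. Also, simultaneously in $i$,

$$|\hat G_i-G(u_i)|\le O_*(\epsilon)\Omega(u_i),\qquad|r(x^N,u_i)|\le O_*(\epsilon^2)\Omega(u_i),$$

and $|F(x^N,u_i)-Y(u_i)|\le O_*(\epsilon)M(u_i)$. Expanding the square gives

$$\hat\sigma^2=P_NY^2+2P_N(YG)^Tx^N+O_*(\epsilon^2).$$

By (9) and the inequality $|\sqrt{1+t}-1-t/2|\le t^2/2$ for $t\ge-1$,

$$\hat\sigma=1+\epsilon\big(\tfrac\kappa2S_1+\ell^TS_2+b^Ty^N\big)+O_*(\epsilon^2).\tag{17}$$

On $\{\hat\sigma\ge1/2\}$, the same bounds show that $\hat\kappa,\hat\mu,\hat b,\hat\Sigma$ differ from $\kappa,\mu,b,\Sigma$ by $O_*(\epsilon)$. We discard the event where $\hat\sigma<1/2$ or $|\hat\Sigma-\Sigma|>1$. It has probability $O(\epsilon^2)$.

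**Expansion of the endpoint.** Let $T=U/\epsilon$. Since $\nu_{\hat\Sigma}$ is even and has mass one, (16) shows that the integral in (2) contributes

$$S_1+\epsilon\int\tilde w(\Gamma+z\hat b+\gamma)\,\nu_{\hat\Sigma}(d\gamma)-\epsilon z\hat b^Ty^N$$

to $T$. Up to $O_*(\epsilon^2)$, the last term cancels the term $\epsilon zb^Ty^N$ that (17) produces in $z\hat\sigma$. We therefore need no expansion of the SAA solution itself.

Replace in turn $\nu_{\hat\Sigma}$ by $\nu_\Sigma$, $\hat b$ by $b$, and $\tilde w$ by $\bar w$. By (W3), (W1) and (7),

$$T=S_1+\iota\epsilon\mu\zeta_1+z+\epsilon H(S)+O_*(\epsilon^2L)(1+|\zeta_1|),$$

where

$$H(s)=\kappa\frac{2z^2+1}6+z\Big(\frac\kappa2s_1+\ell^Ts_2\Big)+\int\bar w\big(b(s_1+z)+Js_2+\gamma\big)\,\nu_\Sigma(d\gamma).$$

The function $H$ is $\mathcal F$-measurable, and $[H]=O_*(L)$. This proves the asserted approximation of $U$. Moreover, $|S'-S|\le C\epsilon|\zeta|$ and $|S_1'-S_1-\iota\epsilon\mu\zeta_1|\le\epsilon^2|\zeta_1|$. Hence Lemma 4 applies.

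**The nonsmooth remainder.** We evaluate the integral in (14) up to $O(\epsilon L)$. Neither $\bar w$ nor $p_{\mathcal F}$ depends on $\eta$, so we may replace $\nu_\Sigma$ by $\mathbb E\nu_\Sigma$. By (W2), the density of this measure, translated by $Js_2$, is bounded by

$$C_kL(1+|s_2|)^k(1+|\gamma|)^{-k}.$$

Lemma 2 and (13) now allow us to replace $\bar w$ by $w_N+\Xi_1(\nabla w_N)$, at a cost of $O(\epsilon L)$.

Fix a deterministic $y$ and write $\Xi_1(y)=\sum_i\psi_y(u_i)$, where $\psi_y$ is the centered version of $r(\epsilon y,u)1\{u\text{ irregular}\}$. Since $|r(x,u)|\le|x|\,\omega(0,|x|,u)$, assumption [B2] gives

$$\mathbb E\big[|\psi_y|(1+|W|)^k\big]\le C_k\epsilon^2|y|^2.$$

Let $p_-$ be the density of $S'-\epsilon W(u_1)$. Each $\psi_y(u_i)$ is centered and $\mathcal F$-measurable. Therefore

$$\mathbb E[\Xi_1(y)p_{\mathcal F}(s)]=N\,\mathbb E\big[\psi_y(u)\{p_-(s-\epsilon W(u))-p_-(s)\}\big].$$

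By the gradient bound in Lemma 3(a), the absolute value of this expression is at most $C_k\epsilon|y|^2(1+|s|)^{-k}$. Take $y=\nabla w_N(\gamma)$, which is deterministic and has norm at most $|\gamma|/c$, and integrate over $\gamma$ and $s_2$. The term containing $\Xi_1$ contributes $O(\epsilon L)$.

**The leading term.** What remains of $H$ is deterministic. The mean of $p_{\mathcal F}$ is the density of $S'$, so Lemma 3(b) applies. Since $JJ^T=\Sigma$, the integral in (14) equals

$$\phi(z)\Big\{\kappa\frac{1-z^2}6+\int w_N\,d\pi\Big\}+O(\epsilon L).$$

The skewness term cancels the one in (12). Undoing the normalization gives (15).

**The two rules.** For Rule I, let $Z\sim\mathcal N(0,\Sigma+\tau^2I)$. Then $\pi$ is twice the law of $Z$ minus the law of $\sqrt2Z$. Homogeneity gives $\int w^\circ d\pi=0$. By [B5], the middle term of (15) is $O(\epsilon^{1+\beta})$, which proves (i).

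For Rule II, $\pi$ has density $h^{-n}K(\gamma/h)$. The kernel $K$ is radial, and $\int|\gamma|^2K(\gamma)\,d\gamma=0$ because $\widehat K$ is constant near $0$. Polar coordinates again give $\int w^\circ d\pi=0$. The middle term of (15) is thus $O(\epsilon^{1+\beta}h^{2+\beta})$. The remainder $O(N^{2a-1})$ is smaller by the choice of $a$. This proves (ii).

For uniformity, note that the eigenvalue bound controls the constant in $|W|\le CM^2$. For $\iota=1$ one may take $\delta_0=\theta^2/9$. All other constants in the proof were derived from the quantities listed in the statement. ∎

### 4.4 Application to Nonlinear and Two-Stage Programs

**Lemma 5** *Suppose that [B1] holds with constant $M$. Suppose also that, on a ball around $x^*$, $\nabla f$ is Lipschitz and $F(\cdot,u)+\varrho|\cdot|^2$ is convex for a fixed $\varrho\ge0$. Then [B2] holds.*

*Proof* Since $\omega\le2M$, only small $\delta$ matter. Adding $\varrho|\cdot|^2$ changes $\omega$ by at most $4\varrho\delta$, so we may assume convexity. With $\lambda=2\sqrt n\,\delta$, put

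$$\Delta(u)=\sum_{j=1}^n\big[F(x+\lambda e_j,u)+F(x-\lambda e_j,u)-2F(x,u)\big].$$

Subtract from $F(\cdot,u)$ a supporting affine function at $x$. The difference lies between $0$ and $\Delta(u)$ on the convex hull of the points $x\pm\lambda e_j$, which contains $x+\mathbb B_{2\delta}$. Its subgradients on $x+\mathbb B_\delta$ therefore have norm at most $\Delta(u)/\delta$. Thus $\omega(x,\delta,u)\le2\Delta(u)/\delta$. Finally, $\mathbb E\Delta\le C\delta^2$ because $\nabla f$ is Lipschitz. ∎

Suppose now that, near $x^*$,

$$X=\{x:\ g_i(x)=0\ (i\le p),\ \ g_i(x)\le0\ (p<i\le q)\},\tag{18}$$

where the $g_i$ have Lipschitz Hessians. MFCQ requires that the equality gradients be linearly independent, and that some direction in their null space strictly decrease all active inequalities to first order. The next proof follows the second-order sensitivity analysis in [3], keeping track of the remainder.

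**Lemma 6** *Assume [B1], [B3], (18) and MFCQ at $x^*$. Suppose that, for some $\beta\in(0,1]$,*

$$f(x^*+h)=v^*+a_0^Th+q_0(h)+O(|h|^{2+\beta}),$$

*where $q_0$ is locally Lipschitz and positively homogeneous of degree two. Then [B5] holds with this $\beta$.*

*Proof* Normalize $x^*=0$ and $v^*=0$, and discard the inactive constraints. Write $g_i(h)=a_i^Th+q_i(h)+O(|h|^3)$ with $q_i$ quadratic. We use three standard facts from [3].

- Under MFCQ, the set $\Lambda$ of Lagrange multipliers is nonempty and compact.
- Under MFCQ, the distance to $X$ is locally at most a constant times the constraint violation (Robinson's bound).
- The same bound holds globally for a consistent linear system, with a constant that depends only on its matrix (Hoffman's bound).

Define

$$\mathcal C=\{h:\ a_0^Th\le0,\ \ a_i^Th=0\ (1\le i\le p),\ \ a_i^Th\le0\ (i>p)\},$$

$$Q(h)=q_0(h)+\max_{\lambda\in\Lambda}\sum_{i\ge1}\lambda_iq_i(h),\qquad w^\circ(g)=\inf_{h\in\mathcal C}\{g^Th+Q(h)\}.$$

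For small $h\in\mathcal C$, minimize $a_0^Te$ subject to $a_i^Te+q_i(h)=0$ for $1\le i\le p$ and $a_i^Te+q_i(h)\le0$ for $i>p$. By linear programming duality, the value is $Q(h)-q_0(h)$. Hoffman's bound gives a minimizer with $|e|\le C|h|^2$. The point $h+e$ violates the constraints (18) by $O(|h|^3)$. Robinson's bound then gives $x_h\in X$ with

$$|x_h-h|\le C|h|^2,\qquad f(x_h)\le Q(h)+C|h|^{2+\beta}.$$

By [B3] and homogeneity, $Q(h)\ge c|h|^2$ on $\mathcal C$. Hence $w^\circ$ is finite, concave and positively homogeneous of degree two, and its infimum is attained at some $h$ with $|h|\le|g|/c$. For small $g$, the feasible point $x_h$ yields $w(g)\le w^\circ(g)+C|g|^{2+\beta}$.

Conversely, let $x$ attain $w(g)$. Then $c|x|^2\le f(x)\le-g^Tx$, so $|x|\le|g|/c$ and $f(x)=O(|g|^2)$. The point $x$ therefore violates the linear system defining $\mathcal C$ by $O(|g|^2)$. Choose $h\in\mathcal C$ with $|x-h|\le C|g|^2$. For every $\lambda\in\Lambda$,

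$$f(x)\ge f(x)+\sum_{i\ge1}\lambda_ig_i(x)\ge q_0(h)+\sum_{i\ge1}\lambda_iq_i(h)-C|g|^{2+\beta}.$$

Maximizing over $\lambda$ and adding $g^Tx$ gives $w(g)\ge w^\circ(g)-C|g|^{2+\beta}$. ∎

**Corollary 1** *Assume [B3], [B4], (18) and MFCQ at $x^*$. In each of the following cases, Rule I has coverage error $O(N^{-1})$, provided that $\iota=1$ or (8) holds.*

*(a) Assumption [B1] holds with constant $M$. Near $x^*$, $F(\cdot,u)+\varrho|\cdot|^2$ is convex for a fixed $\varrho$, and $f$ has a Lipschitz Hessian.*

*(b) $F(x,u)=c_0(x)+\mathcal Q(\xi-Ax,\vartheta)$, where $u=(\xi,A,\vartheta)$ is bounded and $c_0$ has a locally Lipschitz Hessian. The functions $\mathcal Q(\cdot,\vartheta)$ are convex on $\mathbb R^l$ and bounded on bounded sets, uniformly in $\vartheta$. Given $(A,\vartheta)$, the vector $\xi$ has a density that is Lipschitz on $\mathbb R^l$ with a fixed constant.*

*Proof* Case (a) follows from Lemmas 5 and 6 and Theorem 1(i).

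For (b), condition on $(A,\vartheta)$ and let $p$ be the density of $\xi$. The distributional Hessian of $\mathcal Q(\cdot,\vartheta)$ is a matrix-valued measure whose mass on each bounded set is bounded uniformly in $\vartheta$. The Hessian of $t\mapsto\int\mathcal Q(s,\vartheta)p(s+t)\,ds$ is

$$\int p(s+t)\,\nabla^2\mathcal Q(ds,\vartheta).$$

This is uniformly Lipschitz for bounded $t$. Hence $f$ has a locally Lipschitz Hessian. Uniformly bounded convex functions are uniformly locally Lipschitz, so (a) applies after extending $F$ from a ball containing $X$. ∎

Case (a) contains the setting of [1, Theorem 5], with the positive variance needed for studentization made explicit. There $F$ and $\nabla_xF$ are bounded and uniformly Lipschitz in $x$, and LICQ implies MFCQ. Uniqueness, compactness and second-order sufficiency imply [B3]. Case (b) includes inequality-constrained linear and convex quadratic second stages with finite optimal values for all right-hand sides.

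## 5 Test Problems and a Lower Bound

### 5.1 Test Problems

For $\theta\in\mathbb R^2$, let $Z\sim\mathcal N(\theta,I)$ and $u^{(j)}=2\Phi(Z_j)-1$, where $\Phi$ is the normal distribution function. Then $u\in[-1,1]^2$, and

$$\mathbb E_\theta u^{(j)}=m(\theta_j),\qquad m(t)=2\Phi(t/\sqrt2)-1.$$

Consider

$$F(x,u)=u^{(1)}-u^{(2)}x+\psi(x),\qquad|\theta|\le\theta_0,\tag{19}$$

with $\theta_0>0$ small and fixed. The remaining data depend on $\beta$.

- For $0<\beta\le1$, let $X=[-1,1]$, and let $\psi$ be the convex conjugate of $\Psi(t)=t^2/2+t_+^{2+\beta}$.
- For $\beta=0$, let $X=[0,1]$, $\psi(x)=x^2/2$ and $\Psi(t)=t_+^2/2$.

In both cases the optimal value is

$$v(\theta)=m(\theta_1)-\Psi(m(\theta_2)).$$

Near $X$, the function $\psi''$ lies between two positive constants. At $\theta=0$ we have $x^*=0$, and $\operatorname{Cov}(Y,Y^2,G)$ is nonsingular. By continuity, [B1]–[B4] and the eigenvalue bound of Theorem 1 hold uniformly in $\theta$.

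For small $g$, with $t=m(\theta_2)$,

$$w(g)=\Psi(t)-g\Psi'(t)-\Psi(t-g).$$

If $\beta>0$, then $\Psi''$ is $\beta$-Hölder, so [B5] also holds uniformly. For $\beta=0$ it is automatic. For $\beta=1$, $\psi''$ is Lipschitz and the solution is interior, so the assumptions of [1] hold too.

### 5.2 The Best Attainable Order

**Theorem 2** *Fix $\beta\in[0,1]$ and $\alpha\in(0,1)$. Let $U_N$ be any sequence of possibly randomized bounds for (19), based on $N$ scenarios, that is root-$N$ consistent at $\theta=0$. Then there is a $c'>0$, which may depend on the sequence, such that for all large $N$,*

$$e_N:=\sup_{|\theta|\le\theta_0}\big|\mathbb P_\theta(v(\theta)\le U_N)-\alpha\big|\ \ge\ c'N^{-(1+\beta)/2}(\log N)^{-1-\beta/2}.$$

The idea is that probabilities are smoother in $\theta$ than $v$ is. Hirano and Porter [14] use this contrast at first order. The logarithmic frequency used below is that of Gaussian deconvolution [4].

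*Proof* It suffices to consider subsequences along which $e_N\to0$. Write $\theta=\epsilon(s,t)$. The normalized sum $\bar Z$ of the $N$ underlying Gaussian vectors is sufficient and has law $\mathcal N((s,t),I)$.

**A threshold with positive slope.** By tightness, there is an $R$ such that the event

$$m(-\epsilon R)\le U_N<m(\epsilon R),\qquad|\bar Z_1|\le R$$

has $\mathbb P_0$-probability at least $1/2$. Divide $[-R,R]$ into intervals of a small fixed length $\delta$. For one of them, $[s_0,s_0+\delta]$,

$$\mathbb P_0\big(m(\epsilon s_0)\le U_N<m(\epsilon(s_0+\delta)),\ |\bar Z_1|\le R\big)\ge\delta/(4R).$$

On this event, the likelihood ratio of $(s_0+\delta,0)$ to $(0,0)$ is at least $e^{-2R^2}$.

For $(s,t)\in\mathbb R^2$, put $p(s,t)=\mathbb P_{\epsilon(s,t)}(U_N\ge m(\epsilon s_0))$, and let $c_0=e^{-2R^2}/(4R)$. Since $v(\epsilon s,0)=m(\epsilon s)$,

$$p(s_0,0)\le\alpha+e_N,\qquad p(s_0+\delta,0)\ge\alpha-e_N+c_0\delta.$$

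By sufficiency, $p$ is the convolution of $\phi_2$ with a function taking values in $[0,1]$. Each derivative of $p$ is therefore bounded independently of $N$. Moreover, $p_j(t)=\partial_s^jp(s_0,t)$ is the convolution of $\phi$ with a function bounded by $C_j$. For small fixed $\delta$ and large $N$, Taylor's formula gives

$$p_1(0)\ge c_0-2e_N/\delta-C\delta\ge c_0/2.\tag{20}$$

**A level curve of the optimal value.** For $|t|\le N^{1/4}$, define $s(t)$ by $v(\epsilon s(t),\epsilon t)=m(\epsilon s_0)$. The function $m$ is smooth and odd, with $m'(0)>0$. Hence, for constants $c_1\ge0$ and $c_2>0$,

$$s(t)-s_0=c_1\epsilon t^2+c_2\epsilon^{1+\beta}t_+^{2+\beta}+O\big(\epsilon^3(1+t^4)\big).$$

These parameter values lie in the family for large $N$, so $|p(s(t),t)-\alpha|\le e_N$. Expanding in $s$ gives

$$\alpha=p_0(t)+c_1\epsilon t^2p_1(t)+\tfrac12c_1^2\epsilon^2t^4p_2(t)+c_2\epsilon^{1+\beta}t_+^{2+\beta}p_1(t)+O\big(e_N+\epsilon^{2+\beta}(1+|t|)^{12}\big).\tag{21}$$

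**A high-frequency test.** Choose a real Schwartz function $\varphi$ whose Fourier transform is supported in $[-2,-1]\cup[1,2]$ and for which $\int t_+^{2+\beta}\varphi(t)\,dt=1$. Such a function exists. Otherwise, by dilation, the Fourier transform of $t_+^{2+\beta}$ would be supported at $0$, and $t_+^{2+\beta}$ would be a polynomial.

Put $\lambda=4\sqrt{\log N}$ and $\varphi_\lambda(t)=\lambda\varphi(\lambda t)$. Integrate (21) against $\varphi_\lambda$ over $|t|\le N^{1/4}$. The integrals of the explicit terms can be extended to $\mathbb R$ with error $O(N^{-4})$. The constant $\alpha$ then integrates to zero.

For $j\le2$, the Fourier transform of $\phi*(t^{2j}\varphi_\lambda)$ is supported at frequencies between $\lambda$ and $2\lambda$ in absolute value. Its $H^1$ norm is at most $C\lambda^{3/2}e^{-\lambda^2/2}$. Therefore

$$\Big|\int t^{2j}p_j(t)\varphi_\lambda(t)\,dt\Big|\le C\|\phi*(t^{2j}\varphi_\lambda)\|_{L^1}=O(N^{-4}).$$

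Since $p_1$ is uniformly Lipschitz, the remaining explicit term gives

$$c_2\epsilon^{1+\beta}\lambda^{-2-\beta}\big(p_1(0)+O(1/\lambda)\big)\le Ce_N+C\epsilon^{2+\beta}.$$

The last term on the right is negligible compared with the left side, and (20) completes the proof. ∎

The bounds of Theorem 1 are root-$N$ consistent, and for $\iota=1$ their error estimates are uniform over (19). Thus Rule II attains the best uniform order for $0\le\beta<1$. For $\beta=1$, Rule I is within a factor $(\log N)^{3/2}$ of the best order.

In the family with $\beta=0$, each individual problem satisfies Corollary 1, so Rule I has error $O(N^{-1})$ for each of them. Theorem 2 shows that no root-$N$ consistent method achieves this uniformly as the active set changes.

## 6 Conclusions

Under [B1]–[B5] with $\beta=1$, one sample and five solves give one-sided coverage error $O(N^{-1})$. The endpoint agrees to first order with the usual normal endpoint. This removes the loss $N^a$ and the second sample from the main result of [1]. It also admits nondifferentiable integrands, nonunique multipliers, weakly active constraints, and the two-stage programs of Corollary 1(b). Under [B1]–[B4] alone, the best uniform order for root-$N$ consistent bounds is $N^{-1/2}/\log N$.

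The bound (2) is a different statistic from the one in [1], and we make no claim about the ordinary bootstrap that re-solves the SAA on resamples. Quadratic growth forces a unique solution, and the analysis assumes exact global solves. Rule II requires an $n$-dimensional integral and serves mainly to identify the optimal order. We have not run numerical experiments. For $\beta=1$, the factor $(\log N)^{3/2}$ between the upper and lower bounds remains open.

## References

1. Anitescu, M., Petra, C.G.: Higher-order confidence intervals for stochastic programming using bootstrapping. Preprint ANL/MCS-P1964-1011 (2011)
2. Bhattacharya, R.N., Ranga Rao, R.: Normal Approximation and Asymptotic Expansions. Wiley (1976)
3. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
4. Carroll, R.J., Hall, P.: Optimal rates of convergence for deconvolving a density. J. Amer. Statist. Assoc. 83 (1988)
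5. Chen, X., Fu, O., Tu, J., Zhang, Y.: Subgradient methods for nonsmooth sample average approximation. arXiv:2611.02534
6. Cook, J.R., Stefanski, L.A.: Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. 89 (1994)
7. DiCiccio, T., Efron, B.: More accurate confidence intervals in exponential families. Biometrika 79 (1992)
8. Duchi, J.C., Glynn, P.W., Namkoong, H.: Statistics of robust optimization: a generalized empirical likelihood approach. Math. Oper. Res. 46 (2021)
9. Eichhorn, A., Römisch, W.: Stochastic integer programming: limit theorems and confidence intervals. Math. Oper. Res. 32 (2007)
10. Gupta, V., Huang, M., Rusmevichientong, P.: Debiasing in-sample policy performance for small-data, large-scale optimization. arXiv:2107.12438
11. Hall, P.: The Bootstrap and Edgeworth Expansion. Springer (1992)
12. He, S., Lam, H.: Higher-order expansion and Bartlett correctability of distributionally robust optimization. arXiv:2108.05908
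13. He, S., Lam, H., Yan, Y.: Studentized cheap bootstrap: achieving higher-order coverage accuracy with low computation. arXiv:2606.25968
14. Hirano, K., Porter, J.R.: Impossibility results for nondifferentiable functionals. Econometrica 80 (2012)
15. Huber, P.J.: The behavior of maximum likelihood estimates under nonstandard conditions. Proc. Fifth Berkeley Symposium, vol. 1 (1967)
16. Iyengar, G., Lam, H., Wang, T.: Optimizer's information criterion: dissecting and correcting bias in data-driven optimization. arXiv:2306.10081
17. Lahiri, S.N.: Bootstrapping the Studentized sample mean of lattice variables. J. Multivariate Anal. 45 (1993)
18. Lam, H., Zhou, E.: The empirical likelihood approach to quantifying uncertainty in sample average approximation. arXiv:1604.02573
19. Shapiro, A., Dentcheva, D., Ruszczyński, A.: Lectures on Stochastic Programming. SIAM (2009)
20. Stefanski, L.A., Carroll, R.J.: Deconvoluting kernel density estimators. Statistics 21 (1990)
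21. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer (1996)
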